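# A SHORT PROOF THAT CALMNESS IS EQUIVALENT TO EXACT PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Burke states that a constrained problem in normed spaces is calm at a feasible point with finite objective value, perturbations of every size being allowed, if and only if that point locally minimizes the distance penalty function. The theorem is proved here by a single substitution, which gives both implications at once and preserves the modulus and the radius. No approximate projection, limit, or triangle inequality is used. The same substitution recovers known versions for small perturbations and for the optimal value function.

**Key words.** calmness, exact penalty function, distance function

**AMS subject classifications.** 90C31, 90C48, 49K40

**1. Introduction.** Calmness, a condition due to Rockafellar and Clarke [2], [3], limits the rate at which an objective can decrease when the constraints are perturbed. Exact penalization, which goes back to Eremin [6] and Zangwill [11], removes the constraints by adding a multiple of their violation to the objective. Burke [1, Thm. 1.1] showed that the two are equivalent, with the same constants, for the problems

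$$(\mathcal P_u)\qquad \begin{array}{l}\text{minimize } f(x)\\ \text{subject to } g(x)\in C+u.\end{array}$$

Here and throughout, $X$ and $Y$ are normed linear spaces, $f:X\to\mathbb R\cup\{+\infty\}$ and $g:X\to Y$ are arbitrary mappings, $C\subset Y$ is nonempty, and $u\in Y$. The set $C$ is also assumed closed in [1], but this will not be needed. The purpose of this note is to simplify the proof of Burke's theorem.

We write $\mathbb B$ for the closed unit ball of $X$. In §§1 and 2 we fix $\bar x\in X$ and $\bar u\in Y$ with $g(\bar x)\in C+\bar u$ and $f(\bar x)<+\infty$.

DEFINITION 1.1 [1]. The problem $\mathcal P_{\bar u}$ is *calm* at $\bar x$ with *modulus* $\alpha\ge0$ and *radius* $\varepsilon>0$ if

$$f(\bar x)\le f(x)+\alpha\|u-\bar u\| \tag{1.1}$$

whenever $x\in\bar x+\varepsilon\mathbb B$, $u\in Y$, and $g(x)\in C+u$.

DEFINITION 1.2. The *penalty function* for $\mathcal P_{\bar u}$ with parameter $\alpha\ge0$ is

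$$P_{\bar u,\alpha}(x):=f(x)+\alpha\operatorname{dist}(g(x)\,|\,C+\bar u)=f(x)+\alpha\inf_{y\in C}\|g(x)-y-\bar u\|.$$

The point $\bar x$ is an *$\varepsilon$-local minimum* of $P_{\bar u,\alpha}$ if it minimizes this function over $\bar x+\varepsilon\mathbb B$.

THEOREM 1.1 (Burke). *Suppose that $g(\bar x)\in C+\bar u$ and $f(\bar x)<+\infty$. For each $\alpha\ge0$ and $\varepsilon>0$ the following are equivalent:*

(i) *$\mathcal P_{\bar u}$ is calm at $\bar x$ with modulus $\alpha$ and radius $\varepsilon$;*

(ii) *$\bar x$ is an $\varepsilon$-local minimum of $P_{\bar u,\alpha}$.*

*Proof.* The relation $g(x)\in C+u$ means that $u=g(x)-y$ for some $y\in C$, so (i) reads

$$f(\bar x)\le f(x)+\alpha\|g(x)-y-\bar u\|\qquad\text{for all } x\in\bar x+\varepsilon\mathbb B \text{ and } y\in C. \tag{1.2}$$

The left side is $P_{\bar u,\alpha}(\bar x)$, since $g(\bar x)\in C+\bar u$, and the greatest lower bound of the right side over $y\in C$ is $P_{\bar u,\alpha}(x)$. Thus (1.2) is equivalent to (ii). □

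*Remarks.* (1) The greatest lower bound is as claimed in every case. If $\alpha>0$ and $f(x)$ is finite, then $t\mapsto f(x)+\alpha t$ is an increasing bijection of $\mathbb R$ and so preserves greatest lower bounds. Otherwise $P_{\bar u,\alpha}(x)$ and the right side of (1.2) both equal $f(x)$, for every $y$ in the nonempty set $C$.

(2) Inequality (1.1) persists when $\alpha$ increases. Hence (i) gives (ii) for every larger parameter, with the same radius.

(3) The proof uses only that the norm of $Y$ is finite, nonnegative, and zero at the origin. It is unchanged if this norm is replaced, in (1.1) and in the infimum of Definition 1.2, by any $\sigma:Y\to[0,\infty)$ with $\sigma(0)=0$.

The proof in [1] consists of two separate arguments. To obtain (ii), it introduces a tolerance $\delta>0$, selects a point of $C$ that realizes the distance to within $\delta$, forms a perturbation from that point, and lets $\delta$ tend to zero. To obtain (i), it compares the distances from $g(x)$ to $C+\bar u$ and to $C+u$ by the triangle inequality. Both arguments are still used in the October 2026 version of Jiao, Pham, and Tuyen [8, Thm. 3.2], which treats the global analogue. In the proof above, $y$ runs through all of $C$, so that $g(x)-y$ runs through exactly the perturbations for which $x$ is feasible. There is then no point to select and no error to estimate. Since each step is an equivalence, there is also no converse to prove.

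The ingredients are known. The substitution $u=g(x)-y$ occurs in Burke's proof, applied to the one selected point. What our proof computes is

$$P_{\bar u,\alpha}(x)=\inf\{f(x)+\alpha\|u-\bar u\| : u\in Y,\ g(x)\in C+u\}\qquad(x\in X). \tag{1.3}$$

In duality theory, this formula identifies the penalty function with the sharp augmented Lagrangian at the zero multiplier; see Rockafellar and Wets [9, §11.K] and Dolgopolik [5]. The closest earlier result in this spirit is Dolgopolik [4, Thm. 2.13], which builds on Uderzo [10]. It characterizes calmness for general parametrizations through the distance from the reference parameter to the set of parameters for which $x$ is feasible. That theorem concerns small perturbations, assumes that $f$ is lower semicontinuous at $\bar x$, and leaves the neighborhood unspecified, so as stated it does not contain Theorem 1.1.

Our contribution is only the observation that the substitution is by itself a complete proof of Theorem 1.1. We know of no simpler proof, although we cannot exclude that so elementary an argument has been noticed before.

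The remaining sections, which are not needed for Theorem 1.1, show that the simplification carries over to other definitions of calmness. Section 2 treats small perturbations, and §3 treats the global form.

**2. Calmness under small perturbations.** Clarke [3, Def. 6.4.1] requires (1.1) only for $u$ near $\bar u$. The substitution turns this restriction into a bound on the constraint violation $d(x):=\operatorname{dist}(g(x)\,|\,C+\bar u)$.

PROPOSITION 2.1. *Let $\bar x$, $\bar u$, $\alpha$, and $\varepsilon$ be as in Theorem* 1.1, *and let $\rho>0$. The following are equivalent:*

(a) *inequality* (1.1) *holds whenever $x\in\bar x+\varepsilon\mathbb B$, $g(x)\in C+u$, and $\|u-\bar u\|<\rho$;*

(b) *$P_{\bar u,\alpha}(\bar x)\le P_{\bar u,\alpha}(x)$ whenever $x\in\bar x+\varepsilon\mathbb B$ and $d(x)<\rho$.*

*Proof.* Fix $x\in\bar x+\varepsilon\mathbb B$. At this point, (a) says that $f(\bar x)\le f(x)+\alpha t$ for every $t$ in

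$$T:=\{\|g(x)-y-\bar u\|:y\in C\}\cap[0,\rho).$$

If $d(x)\ge\rho$, then $T$ is empty and neither condition requires anything of $x$. If $d(x)<\rho$, then $T$ is nonempty with greatest lower bound $d(x)$, and both conditions require that $f(\bar x)\le f(x)+\alpha d(x)$. □

We recover Burke's [1, Prop. 2.1], together with its semicontinuous counterpart, which also follows from [4, Thm. 2.13].

COROLLARY 2.2. *Let condition* (a) *of Proposition* 2.1 *hold. Suppose either that $g$ is continuous at $\bar x$, or that $\alpha>0$ and $f$ is lower semicontinuous at $\bar x$. Then $\mathcal P_{\bar u}$ is calm at $\bar x$ with modulus $\alpha$ and some radius $\hat\varepsilon\in(0,\varepsilon]$.*

*Proof.* By (b) and Theorem 1.1, it suffices to show that $P_{\bar u,\alpha}(x)\ge f(\bar x)$ for those $x$ near $\bar x$ with $d(x)\ge\rho$. In the first case there are no such points, because $d(x)\le\|g(x)-g(\bar x)\|$. In the second case $f(x)>f(\bar x)-\alpha\rho$ near $\bar x$, so such points satisfy $P_{\bar u,\alpha}(x)\ge f(x)+\alpha\rho>f(\bar x)$. □

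**3. Global calmness.** When $\mathcal P_{\bar u}$ is not assumed to have a solution, calmness is expressed through the value function $V:Y\to\mathbb R\cup\{\pm\infty\}$,

$$V(u):=\inf\{f(x):g(x)\in C+u\},$$

where $\inf\emptyset=+\infty$. Formula (1.3) does not involve $\bar x$ and still applies.

PROPOSITION 3.1. *Let $\alpha\ge0$, and let $\bar u\in Y$ be such that $V(\bar u)$ is finite. Then $\inf_X P_{\bar u,\alpha}=V(\bar u)$ if and only if*

$$V(\bar u)\le V(u)+\alpha\|u-\bar u\|\qquad\text{for all }u\in Y. \tag{3.1}$$

*Proof.* Take the infimum of $f(x)+\alpha\|u-\bar u\|$ over all pairs $(x,u)$ with $g(x)\in C+u$, in each of the two orders. By (1.3) this gives

$$\inf_{x\in X}P_{\bar u,\alpha}(x)=\inf_{u\in Y}\{V(u)+\alpha\|u-\bar u\|\}.$$

Condition (3.1) says precisely that the infimum on the right is attained at $u=\bar u$. □

Since (3.1) persists when $\alpha$ increases, Proposition 3.1 contains the equivalence between global calmness and exactness in [8, Thm. 3.2]. For conic constraints, this description of the exact penalty parameters appears in García-Castaño and Melguizo-Padial [7].

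REFERENCES

[1] J. V. BURKE, *Calmness and exact penalization*, SIAM J. Control Optim., 29 (1991), pp. 493–497.

[2] F. H. CLARKE, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), pp. 165–174.

[3] ———, *Optimization and Nonsmooth Analysis*, John Wiley, New York, 1983.

[4] M. V. DOLGOPOLIK, *A unifying theory of exactness of linear penalty functions*, Optimization, 65 (2016), pp. 1167–1202; theorem numbers refer to arXiv:1802.00404.

[5] ———, *Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle*, Math. Program., 166 (2017), pp. 297–326; arXiv:1802.03046.

[6] I. I. EREMIN, *The "penalty" method in convex programming*, Soviet Math. Dokl., 8 (1967), pp. 459–462.

[7] F. GARCÍA-CASTAÑO AND M. Á. MELGUIZO-PADIAL, *Norm-cone conjugation for nonconvex optimization: scalar duality and exact distance penalization*, preprint, arXiv:2607.13495, 2026.

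[8] L. JIAO, T.-S. PHAM, AND N. V. TUYEN, *Exact penalty functions in optimization with unbounded constraint sets*, preprint, arXiv:2507.03424, version dated October 15, 2026.

[9] R. T. ROCKAFELLAR AND R. J.-B. WETS, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[10] A. UDERZO, *Exact penalty functions and calmness for mathematical programming under nonlinear perturbations*, Nonlinear Anal., 73 (2010), pp. 1596–1609.

[11] W. I. ZANGWILL, *Non-linear programming via penalty functions*, Management Sci., 13 (1967), pp. 344–358.
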